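\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pb}{\bar{\mathbb{P}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{Continuous-Time Modeling of Equality-Constrained Dynamic Systems via Dense Waypoint Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic system can be conditioned to meet a nonlinear constraint at its terminal time, or at finitely many waypoints. This paper determines what happens when the waypoints fill the time interval, so that the constraint holds at all times, as for a vehicle on a road. The unconstrained system is a smooth It\^o equation whose noise may be degenerate and state dependent. We assume that the constraint has a uniform relative degree with respect to the noise, that the initial state is compatible with it, and that the waypoints are equally spaced. With one explicit Jacobian factor per waypoint, the conditioned path laws are proved to converge on admissible bounded operating regions, and globally under bounds on the coefficients. The limit is the projection of the system onto the constraint, reweighted by a Feynman--Kac potential that is obtained in closed form. Besides an Onsager--Machlup term, the potential contains corrections whose coefficients are integrals of a spline projection kernel. Without the Jacobian factor, that is, under plain conditioning on noise-free pseudo measurements, the laws concentrate exponentially fast on the paths along which the noise acting on the constraint is weakest. For nearly constant velocity and higher-order kinematic models on a compact manifold, the convergence is global and the potential reduces to the squared constraint force.
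\end{abstract}

\begin{IEEEkeywords}
Equality constraints, waypoints, degenerate diffusions, zero dynamics, Doob's $h$-transform.
\end{IEEEkeywords}

\section{Introduction}
Many systems obey an equality constraint throughout their motion. A vehicle follows a road, a mechanism respects its joints, and an aircraft may hold its speed. The available stochastic model usually ignores the constraint. A basic modeling problem is to build a constrained model that keeps as much of the unconstrained one as the constraint permits \cite{Li}.

Two approaches are common. The first treats the constraint $H(x)=0$ as a pseudo measurement at every sampling time \cite{Tahk}. Bayesian solvers of differential equations rest on the same kind of conditioning \cite{Tronarp}. The second changes the dynamics, by projection and related constructions \cite{Xu13,Xu17} or by stiff restoring forces \cite{Hartmann}. It is natural to ask whether the first approach has a continuous-time limit, and whether that limit agrees with the second.

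For a constraint at the terminal time alone, Hu, Guo, Tang, Rong and Li \cite{Hu} require the constrained system to have the conditional law of the unconstrained one, and they realize this law by Doob's $h$-transform. Two of their examples bring a nearly constant velocity (NCV) model onto a curve with tangential velocity. Their principle extends to finitely many waypoints, but it does not define a model for a constraint that holds at all times. Filtering with noise-free observations \cite{Crisan} does not define one either. It gives a conditional law for almost every observation path, and the zero path is exceptional.

The closest earlier results concern Brownian motion. Smolyanov, von Weizs\"acker and Wittich \cite{SWW} conditioned a Riemannian Brownian motion to visit a closed submanifold at all times of a fine partition. The limit has a curvature-dependent density with respect to Brownian motion on the submanifold. Thin tubes in Euclidean space are treated in \cite{SSWW}. When the constraint is a single trajectory, tube probabilities lead to the Onsager--Machlup functional \cite{TW}, recently studied for degenerate multiplicative noise in \cite{Wu,Tube}. We know of no corresponding limit theorem for degenerate nonlinear systems that remain random on the constraint, although most motion models are of this kind.

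Degeneracy changes the problem. A waypoint fixes the residual $H(X_t)$ but leaves its derivatives free. These hidden derivatives fluctuate from one waypoint to the next, couple all the waypoints, and feed back into the rest of the state. The one-step argument of \cite{SWW} therefore does not apply. Moreover, with $N$ waypoints, a relative error of order $1/N$ per step changes the limit.

We treat the hidden derivatives as fast variables of a transfer operator and average them out with perturbed test functions, a method that goes back to Kurtz \cite{Kurtz}. To identify the averaged generator, we write the waypoint constraints as a Fourier integral, in the spirit of \cite{MSR}. The Fourier variable is a Gaussian random spline, which makes the second-order perturbation explicit. The contributions are the following. All of them assume uniform relative degree, a compatible initial state and equally spaced waypoints.
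\begin{enumerate}
\item For smooth nonlinear systems, we prove that the waypoint-conditioned laws converge once a Jacobian factor is inserted at each waypoint, and we compute the limit (Theorem~\ref{thm:main}). The result holds on admissible bounded regions with no growth condition, and globally under Assumption~\ref{as:global}.
\item We prove that plain conditioning, without this factor, concentrates on the paths that minimize the average log-determinant of the noise intensity in the constrained directions (Theorem~\ref{thm:collapse}).
\item For isotropic kinematic models on a compact connected manifold, we prove global convergence. The limit penalizes the constraint force, so it is in general not the projected model (Theorem~\ref{thm:kin}).
\end{enumerate}

Section~\ref{sec:pre} collects the tools and Section~\ref{sec:problem} poses the problem. Nonlinear systems are treated in Section~\ref{sec:nonlinear} and kinematic models in Section~\ref{sec:linear}. Section~\ref{sec:examples} gives examples, and the lemmas are proved in the appendices.

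\textit{Notation:} Vector fields are identified with first-order differential operators. Repeated indices $a,b,c$ are summed from $1$ to $m$. Matrix norms are Frobenius norms. $C_b^\infty$ denotes the smooth functions that are bounded together with all their derivatives. For $\mathcal D\subset\R^n$, $\Omega_{\mathcal D}$ is the set of continuous paths on $[0,T]$ that stay in $\mathcal D$, with the uniform topology. We write $\mu(F)=\int F\diff\mu$. The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{SDE and Relative Degree}
The unconstrained system is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\diff X_t=f(X_t)\diff t+g(X_t)\diff W_t,\qquad X_0=x_0\in\R^n,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Let $g_1,\dots,g_d$ be the columns of $g$, and let $L=f^\top\nabla+\frac12\tr(gg^\top\nabla^2)$. The maps $f$, $g$ and $H:\R^n\to\R^m$ are smooth. Put $\eta_j=L^{j-1}H$.

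\begin{assumption}[Uniform Relative Degree]\label{as:degree}
There are an integer $r\ge1$ and an open set $\mathcal O$ on which $g_i\eta_j=0$ for all $i$ and all $j<r$, and on which $\sigma\triangleq[g_1\eta_r,\dots,g_d\eta_r]$ has rank $m$. With $\eta=(\eta_1,\dots,\eta_r)$, the initial state belongs to $\mathcal Z\triangleq\{x\in\mathcal O:\eta(x)=0\}$.
\end{assumption}

The set $\mathcal Z$ is the zero dynamics manifold of nonlinear control \cite[Ch.~5]{Isidori}. Nondegenerate noise gives $r=1$, and a position constraint on an NCV model gives $r=2$. Define
\begin{equation}
\alpha\triangleq L^rH,\qquad \Gamma\triangleq\sigma\sigma^\top,\qquad J\triangleq\sqrt{\det\Gamma}.
\end{equation}
While $X$ stays in $\mathcal O$, It\^o's formula gives
\begin{equation}\label{eq:chain}
\diff\eta_j=\eta_{j+1}\diff t\quad(j<r),\qquad \diff\eta_r=\alpha(X)\diff t+\sigma(X)\diff W.
\end{equation}
The next assumption is needed only to dispense with a bounded operating region.

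\begin{assumption}[Global Bounds]\label{as:global}
$\mathcal O=\R^n$, $g,\alpha,\sigma\in C_b^\infty$ and $\Gamma\succeq cI$. All derivatives of $f$ and $\eta$ of positive order are bounded, and $f$ is bounded on $\{\|\eta\|\le2\}$.
\end{assumption}

It holds, for example, if the state is $(\eta,z)$, where $\eta$ obeys \eqref{eq:chain} with $\Gamma\succeq cI$, and $\alpha$, $\sigma$ and the coefficients of $z$ are $C_b^\infty$ functions of $(\eta,z)$.

\subsection{The Projected System}
Let $E_1,\dots,E_m$ be the columns of $E\triangleq g\sigma^\top\Gamma^{-1}$. Then \eqref{eq:sde} can be written as $\diff X=\bar f\diff t+\bar g\diff W+E\circ\diff\eta_r$, where
\[
\bar g=g-E\sigma,\qquad \bar f=f-E\alpha-\tfrac12\Gamma_{ab}(E_a^\top\nabla)E_b .
\]
Dropping the Stratonovich term gives the \emph{projected system} $\diff X=\bar f\diff t+\bar g\diff W$, with generator
\begin{equation}\label{eq:Lbar}
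\bar L=L-\alpha_aE_a-\tfrac12\Gamma_{ab}E_aE_b .
\end{equation}
We have $\bar g^\top\nabla\eta=0$, $\bar L\eta_j=\eta_{j+1}$ for $j<r$, and $\bar L\eta_r=0$. The projected system therefore stays on $\mathcal Z$ as long as it exists in $\mathcal O$. Let $\Pb$ be its law from $x_0$, restricted to the event that it exists up to time $T$.

\subsection{Densities of Wiener Functionals}
We use the following facts \cite[Sec.~2.1]{Nualart}, \cite{Watanabe}. A vector $\Xi$ of Malliavin-smooth functionals is \emph{nondegenerate} if the inverse determinant of its Malliavin matrix has all moments. For smooth $\Theta$, the measure $\E[\Theta\mathbf 1_{\{\Xi\in\cdot\}}]$ then has a Schwartz density, whose value at zero is written $\E[\Theta\delta(\Xi)]$. For each multi-index $\iota$ there is a Sobolev norm $\|\cdot\|_{k,p}$ such that
\begin{equation}\label{eq:ibp}
\sup_y\big|\E[\Theta\,\partial^\iota\delta(\Xi-y)]\big|\le C\|\Theta\|_{k,p}.
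\end{equation}
Here $C$ depends on $\Xi$ only through finitely many of those moments and finitely many Sobolev norms of the Malliavin derivative $\mathsf D\Xi$. If $\Theta$ and $\Xi$ depend smoothly on parameters and $\Xi$ is uniformly nondegenerate, these expectations can be differentiated by the chain rule.

\subsection{The Spline Kernel}
Fix an integer $1\le\ell\le r$. A \emph{spline} is a function that is a polynomial of degree less than $r$ between consecutive integers and is of class $C^{r-\ell-1}$. No continuity is required if $\ell=r$. Let $K(s,t)$ be the kernel of the orthogonal projection of $L^2(\R)$ onto the square-integrable splines. Let $A$ be the $1$-periodic function with $A(t)=\int_{1/2}^tK(v,v)\diff v$ on $(0,1)$, and put
\[
R(s,t)=\int_{-\infty}^tK(s,v)\diff v,\qquad R(t)=R(t,t),\qquad \Upsilon(s,t)=\int_s^t\!\!\int_s^tK(v,v')\diff v\diff v'.
\]
Let $\hat A(t)=\int K(t,v)A(v)\diff v$ and $\hat R(t)=\int K(t,v)R(v)\diff v$. With $\langle\cdot\rangle=\int_0^1\!\int_\R\cdot\,\diff t\diff s$, define
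\begin{equation}\label{eq:constants}
\begin{aligned}
c_1&=\tfrac12\langle|s-t|K^2\rangle,& c_2&=\int_0^1A(t)^2\diff t,& c_3&=\int_0^1A(t)R(t)\diff t,\\
c_4&=\int_0^1R(t)^2\diff t,& c_5&=\langle K^2\Upsilon\rangle,& c_6&=\langle K(s,t)R(s,t)R(t,s)\rangle .
\end{aligned}
\end{equation}
These numbers depend only on $(r,\ell)$.

On a finite interval we need the space $\mathcal S_k\subset L^2[0,k]$ spanned by the functions $(j-s)^{r-i}\mathbf 1_{\{s<j\}}$, where $1\le j\le k$ and $1\le i\le\ell$. Let $K_k$ be its projection kernel, and set
\[
\vartheta_k(s)=\int_s^kK_k(v,v)\diff v,\qquad A_k(s)=\ell(k-\lfloor s\rfloor)-\vartheta_k(s)-\frac r2 .
\]
The following lemma is proved in Appendix~\ref{app:spline}.

\begin{lemma}[Locality of the Spline Kernel]\label{lem:spline}
Uniformly in $k$,
\[
|K(s,t)|+|K_k(s,t)|\le C\theta^{|s-t|},\qquad |K_k(s,t)-K(s,t)|+|A_k(s)-A(s)|\le C\theta^{\min(s,k-s)} .
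\]
Moreover, $\int_\R K(s,t)\diff t=1$, $\int_0^1A(t)\diff t=0$ and $\int_0^1R(t)\diff t=\frac12$.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}
We want to condition \eqref{eq:sde} on $H(X_t)=0$ for all $t\in[0,T]$. Let $t_k=kT/N$ and $Y=(\eta_1,\dots,\eta_\ell)$, and impose the waypoint constraints
\begin{equation}
Y(X_{t_k})=0,\qquad k=1,\dots,N.
\end{equation}
For $\ell=1$ only $H$ is constrained. The choice $r=\ell=2$ adds the tangency condition used in \cite{Hu}.

Call a path functional $F$ \emph{localized} if it is bounded and continuous and vanishes on all paths that leave some compact subset of $\mathcal O$. Let $\mathcal N_\tau$ be the centered Gaussian density with covariance $\tau I$. For localized $F$, define
\begin{equation}\label{eq:muN}
\mu_N(F)=\frac1{b_N}\lim_{\tau\downarrow0}\E\Big[F(X)\prod_{k=1}^NJ(X_{t_k})^\ell\,\mathcal N_\tau\big(Y(X_{t_k})\big)\Big].
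\end{equation}
The constant $b_N$ is the joint density at zero of the $N$ sampled values of $Y$ in \eqref{eq:chain} when $\alpha=0$ and $\Gamma=I$. Section~\ref{sec:nonlinear} shows that the limit exists and defines a measure on $\Omega_{\mathcal O}$.

An \emph{operating region} $\mathcal D$ expresses limits on the state, such as a maximal speed. We call it \emph{admissible} in either of two cases:
\begin{itemize}
\item $\mathcal D$ is bounded and open, its closure lies in $\mathcal O$, $\Pb(\Omega_{\mathcal D})>0$ and $\Pb(\partial\Omega_{\mathcal D})=0$;
\item $\mathcal D=\R^n$ and Assumption~\ref{as:global} holds.
\end{itemize}
Among the strict sublevel sets of a continuous function, the boundary condition fails for at most countably many levels, because the sets $\partial\Omega_{\mathcal D}$ are disjoint. We consider two waypoint models.

\emph{1) Plain Conditioning:} $\Q_N^\circ$ is the probability measure proportional to $\mathbf 1_{\Omega_{\mathcal D}}\prod_kJ(X_{t_k})^{-\ell}\mu_N$. It is the exact posterior given $N$ noise-free pseudo measurements and $X\in\Omega_{\mathcal D}$. It applies the conditioning of \cite{Hu} at every waypoint.

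\emph{2) Normalized Conditioning:} $\Q_N$ is the probability measure proportional to $\mathbf 1_{\Omega_{\mathcal D}}\mu_N$. The factor $J^\ell$ is the Jacobian that arises when each constrained $\eta_j$ is replaced by $\Gamma^{-1/2}\eta_j$, that is, measured in units of its own noise.

The two models coincide if $J$ is constant on $\{Y=0\}$. The problem is to find their behavior as $N\to\infty$.

\section{Equality-Constrained Nonlinear Systems}\label{sec:nonlinear}
\subsection{The Potential}
Let $D_a=\Gamma_{ab}E_b=\sum_i\sigma_{ai}g_i$. To define $V(x)$, first multiply $(\alpha,\sigma)$ by the constant matrix $\Gamma(x)^{-1/2}$, so that $\Gamma(x)=I$. Then put
\[
G_{abc}=D_c\Gamma_{ab},\qquad \gamma_a=D_a\ln J,\qquad \omega_b=D_a\Gamma_{ab},
\]
and evaluate at $x$
\begin{equation}\label{eq:V}
\begin{aligned}
V\triangleq{}&\frac12\int_0^1\|\alpha+\hat A(t)\gamma-\hat R(t)\omega\|^2\diff t+\frac12D_a\alpha_a+\frac{c_1}4\sum_i\|g_i\Gamma\|^2-\frac{c_2}2\sum_i(g_i\ln J)^2\\
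&+c_3D_aD_a\ln J-\frac{c_4}2D_aD_b\Gamma_{ab}-\frac{c_5}8G_{abc}G_{abc}+\frac{c_6}2G_{abc}G_{acb}.
\end{aligned}
\end{equation}
If $g_i\Gamma=0$ for all $i$, so that $\Gamma(X_t)$ has no martingale part, this reduces to the Onsager--Machlup form
\begin{equation}\label{eq:OM}
V=\tfrac12\alpha^\top\Gamma^{-1}\alpha+\tfrac12E_a\alpha_a .
\end{equation}

\subsection{The Waypoint Operator}
We call $(f,g,\alpha,\sigma)$ \emph{bounded data} if they belong to $C_b^\infty(\R^n)$ and $\Gamma\succeq cI$. For such data we regard \eqref{eq:chain} as the definition of a process $\eta$, which need not be a function of $X$. The objects $\bar L$, $V$ and $\mu_N$ keep their meaning.

Every system satisfying Assumption~\ref{as:degree} has bounded data locally. Choose $\chi\in C_c^\infty(\mathcal O)$ with values in $[0,1]$ and equal to one near a given compact set. Add $m$ Brownian motions and use
\begin{equation}\label{eq:cut}
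\big(\chi f,\ [\chi g,\,0],\ \chi\alpha,\ [\chi\sigma,\,(1-\chi)I]\big).
\end{equation}
This changes nothing while the state is in the interior of $\{\chi=1\}$.

Let $\epsilon=\sqrt{T/N}$, measure time in units of $\epsilon^2$, and put $\zeta_j=\epsilon^{-2(r-j)-1}\eta_j$. The waypoints become the integers, and
\begin{equation}\label{eq:scaled}
\diff X=\epsilon^2f\diff s+\epsilon g\diff W,\qquad \diff\zeta_j=\zeta_{j+1}\diff s\ \ (j<r),\qquad \diff\zeta_r=\epsilon\alpha\diff s+\sigma\diff W .
\end{equation}
In this system we let $\epsilon$ range over a bounded interval around zero. Write $\zeta=(\zeta',\zeta'')$, where $\zeta'$ consists of the first $\ell$ blocks. Start \eqref{eq:scaled} from $X_0=x$, $\zeta'(0)=0$ and $\zeta''(0)=\Gamma(x)^{1/2}u$, with $\Gamma^{1/2}$ acting on each block. Define the positive operator
\begin{equation}\label{eq:T}
\T_\epsilon\Phi(x,u)=\lambda^{-1}\E\Big[J(X_1)^\ell\,\delta(\zeta'(1))\,\Phi\big(X_1,\Gamma(X_1)^{-1/2}\zeta''(1)\big)\Big],
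\end{equation}
where $\lambda>0$ is chosen below. The operator $\T_0$ acts only on $u$ and does not depend on $x$. Let $\mathcal C$ be the space of smooth $\Phi(x,u)$ all of whose derivatives decay faster than any power of $\|u\|$, uniformly in $x$. If $\ell=r$, the variable $u$ is absent and $\mathcal C=C_b^\infty$.

The next three lemmas assume bounded data. Their proofs are in Appendices~\ref{app:op}--\ref{app:gen}.

\begin{lemma}[Regularity and Spectral Gap]\label{lem:op}
1) For each $k$, the vector $(\zeta'(1),\dots,\zeta'(k))$ is nondegenerate, uniformly in $\epsilon$ and the initial state. The limit \eqref{eq:muN} exists for all bounded continuous $F$. The measure $\mu_N$ is the composition of $N$ one-step kernels \eqref{eq:T}, started from $(x_0,0)$ and divided by $\T_0^N1(0)$.

2) The map $(\epsilon,\Phi)\mapsto\T_\epsilon\Phi$ is smooth with values in $\mathcal C$ for $\Phi\in\mathcal C$. So is $\epsilon\mapsto\T_\epsilon^r\phi$ for $\phi=\phi(x)\in C_b^\infty$.

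3) For a suitable $\lambda$, there are positive centered Gaussian functions $\ee,\nu$ with $\ee(0)=1$ such that the kernel of $\T_0^k$, $k\ge r$, converges to $\ee(u)\nu(u')$ exponentially fast in the Schwartz space.
\end{lemma}

We write $\nu(\Phi)(x)=\int\Phi(x,u)\nu(u)\diff u$. If $\ell=r$, then $\ee=1$ and $\nu(\Phi)=\Phi$.

\begin{lemma}[Averaging and Stability]\label{lem:avg}
There is a linear operator $\G$ on $C_b^\infty$ with the following properties. Each $\phi\in C_b^\infty$ has a correction
\[
\phi_\epsilon=\ee\phi+\epsilon\Phi_1+\epsilon^2\Phi_2,\qquad \Phi_j=\ee(u)\sum_{|\iota|\le j}P_{j\iota}(x,u)\,\partial^\iota\phi(x),
\]
where the $P_{j\iota}$ are fixed polynomials in $u$ with $C_b^\infty$ coefficients, such that
\begin{equation}\label{eq:corr}
\T_\epsilon\phi_\epsilon=\phi_\epsilon+\epsilon^2\ee\,\G\phi+O(\epsilon^3).
\end{equation}
The error is uniform in $(x,u)$ and on bounded subsets of $C_b^\infty$. If $[\epsilon^2]$ denotes the second Taylor coefficient at $\epsilon=0$, then
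\begin{equation}\label{eq:growth}
\G\phi(x)=\lim_{k\to\infty}\frac1k\,\frac{[\epsilon^2]\,\T_\epsilon^k\phi(x,0)}{\T_0^k1(0)} .
\end{equation}
Finally, for large $N$ and all $k\le N$,
\begin{equation}\label{eq:stable}
\T_\epsilon^k1\le C(\ee+\epsilon^3+\theta^k).
\end{equation}
\end{lemma}

\begin{lemma}[The Averaged Generator]\label{lem:gen}
$\G\phi=J^{-r/2}(\bar L-V)(J^{r/2}\phi)$.
\end{lemma}

\subsection{The Constrained Path Measure}
\begin{theorem}[Dense Waypoint Limit]\label{thm:main}
Let Assumption~\ref{as:degree} hold and let $1\le\ell\le r$. Define a measure $\mu$ by
\begin{equation}\label{eq:limit}
\frac{\diff\mu}{\diff\Pb}=\left(\frac{\det\Gamma(X_T)}{\det\Gamma(x_0)}\right)^{r/4}\exp\left(-\int_0^TV(X_t)\diff t\right).
\end{equation}
Then $\mu_N(F)\to\mu(F)$ for every localized $F$. If $\mathcal D$ is admissible, then $\mathbf 1_{\Omega_{\mathcal D}}\mu_N\to\mathbf 1_{\Omega_{\mathcal D}}\mu$ weakly. In particular, $\Q_N$ is defined for large $N$ and converges weakly to the probability measure $\Q$ proportional to $\mathbf 1_{\Omega_{\mathcal D}}\mu$. Under $\Q$, $H(X_t)=0$ for all $t\in[0,T]$.
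\end{theorem}

\begin{IEEEproof}
Steps 1 and 2 show that $\mu_N\to\mu$ weakly for bounded data. Steps 3 and 4 reduce the theorem to this case.

\emph{Step 1 (Finite-dimensional distributions):} Let $P_t$ be the Feynman--Kac semigroup associated with \eqref{eq:limit}. Its generator is $\G$ by Lemma~\ref{lem:gen}. Since $\bar f$, $\bar g$, $V$ and $\ln J$ belong to $C_b^\infty$, the map $t\mapsto P_t\phi$ is smooth with values in $C_b^\infty$. Thus \eqref{eq:corr} gives $\T_\epsilon(P_t\phi)_\epsilon=(P_{t+\epsilon^2}\phi)_\epsilon+O(\epsilon^3)$. By \eqref{eq:stable} and positivity, the powers $\T_\epsilon^k$, $k\le N$, are uniformly bounded in the supremum norm. Telescoping yields
\begin{equation}\label{eq:lax}
\T_\epsilon^k\phi_\epsilon=(P_{k\epsilon^2}\phi)_\epsilon+O(k\epsilon^3),\qquad k\le N.
\end{equation}
In particular, $\T_\epsilon^k(\ee\phi)=\ee P_{k\epsilon^2}\phi+O(\epsilon)$.

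By Lemma~\ref{lem:op}, $\T_\epsilon^j\phi\to\nu(1)\ee\phi$ uniformly if first $\epsilon\to0$ and then $j\to\infty$. Hence $\T_\epsilon^k\phi\to\nu(1)\ee P_t\phi$ uniformly whenever $k\epsilon^2\to t>0$. Given $0<s_1<\dots<s_p=T$, apply this on the last subinterval and the previous estimate on the others. Since $\ee(0)=1$ and $\T_0^N1(0)\to\nu(1)$, the joint distributions under $\mu_N$ at the waypoints nearest to the $s_i$ converge to those under $\mu$.

\emph{Step 2 (Tightness):} Let $\varrho(z)=\min(\|z\|,1)$. We claim that
\begin{equation}\label{eq:kolm}
\mu_N\big(\varrho(X_t-X_s)^4\big)\le C|t-s|^{3/2}.
\end{equation}
For fixed $x$, let $\phi(x')=\|x'-x\|^4/(1+\|x'-x\|^4)$. This function is comparable to $\varrho(x'-x)^4$, and $|\partial^\iota\phi|\le C\varrho(x'-x)^{4-|\iota|}$ for $|\iota|\le2$. Young's inequality gives $\ee\phi\le2\phi_\epsilon+C\epsilon^4$. At the point $x$, we have $P_t\phi=O(t^2)$, and the first two derivatives of $P_t\phi$ are $O(t)$. For $t=k\epsilon^2$ with $k\ge1$, \eqref{eq:lax} therefore gives
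\[
\T_\epsilon^k(\ee\phi)(x,u)\le C(t^2+\epsilon t)\le Ct^{3/2},
\]
uniformly in $(x,u)$.

Choose $N_0=O(\ln N)$ with $\theta^{N_0}\le\epsilon^3$. Apply \eqref{eq:stable} to the steps before $s$ and after $t$. This proves \eqref{eq:kolm} for waypoints $s<t\le t_{N-N_0}$.

If $s$ and $t$ lie in a single step, \eqref{eq:ibp} and \eqref{eq:stable} give the bound $C|t-s|^2$, because every Sobolev norm of $X_t-X_s$ is $O(|t-s|^{1/2})$. Within the last $N_0$ steps, Minkowski's inequality then gives
\[
\mu_N\big(\varrho(X_t-X_s)^4\big)\le CN_0^2|t-s|^2\le CN_0^{5/2}\epsilon\,|t-s|^{3/2}.
\]
Any interval splits into at most four intervals of these three types, so \eqref{eq:kolm} holds. Kolmogorov's criterion gives tightness, and Step~1 identifies the limit.

\emph{Step 3 (Localization):} For localized $F$, use the data \eqref{eq:cut} with $\chi=1$ near the corresponding compact set. For bounded admissible $\mathcal D$, take $\chi=1$ near the closure of $\mathcal D$ and use $\mu(\partial\Omega_{\mathcal D})=0$.

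\emph{Step 4 (Global convergence):} Let Assumption~\ref{as:global} hold. Multiply $f$ by a smooth function of $\eta$ that equals one on $\{\|\eta\|\le1\}$ and vanishes on $\{\|\eta\|\ge2\}$. The modified data are bounded and have the same $\mu$. For $\epsilon\le1$, the original and modified systems coincide as long as $\|\zeta\|<1/\epsilon$. Part 1 of Lemma~\ref{lem:op} holds for both, since its proof needs no bound on $f$ itself.

Group the steps into blocks of length between $r$ and $2r$. Call a block \emph{bad} if $\|\zeta\|$ reaches $1/\epsilon$ on it. On a block starting at time $0$, $\zeta_1$ is a polynomial of degree less than $r$, with coefficients given by $\zeta(0)$, plus an iterated integral of $\zeta_r-\zeta_r(0)$. Since $\zeta_1$ vanishes at $r$ waypoints,
\[
\sup\|\zeta\|\le C\sup\|\zeta_r-\zeta_r(0)\| .
\]
By \eqref{eq:ibp}, the block kernel integrates $\|\zeta_r(t)-\zeta_r(s)\|^4$ to at most $C|t-s|^2$. By Kolmogorov's criterion, the supremum on the right has a bounded fourth moment. A bad block thus has mass $O(\epsilon^4)$ in either system, uniformly in its starting state.

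A run of good blocks has the same mass in both systems, and this mass is at most $C$ by \eqref{eq:stable}. Let $M$ be the supremum of the remaining mass in the original system, over all block boundaries and starting states. It is finite by \eqref{eq:ibp}. Splitting at the first bad block gives $M\le C+CN\epsilon^4M$, so $M\le2C$ for large $N$. Hence the paths with a bad block have mass $O(N\epsilon^4)\to0$ in both systems, and the two sequences have the same limit.
\end{IEEEproof}

\begin{remark}[Comparison with Known Cases]
For $r=\ell=1$, one has $\hat A=0$, $\hat R=\frac12$ and
\[
(c_1,\dots,c_6)=\big(\tfrac16,\tfrac1{12},\tfrac1{12},\tfrac13,\tfrac16,\tfrac14\big).
\]
With nondegenerate noise, this case is essentially that of \cite{SWW}. For Euclidean Brownian motion and a hypersurface with second fundamental form $\II$, taking $H$ to be the signed distance gives $V=\frac18(\tr\II)^2-\frac14\|\II\|^2$, the potential of \cite{SSWW}. The arXiv version of \cite[Thm.~1]{SWW} prints the opposite sign; the one-step integral over a circle confirms the sign given here.

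For $r=\ell=2$, the kernel is $K=1+12(s-\frac12)(t-\frac12)$ on $(0,1)^2$, and it vanishes between different unit intervals. Then $\hat A=\frac85(t-\frac12)$, $\hat R=\frac12+\frac25(t-\frac12)$ and
\[
(c_1,\dots,c_6)=\big(\tfrac{19}{105},\tfrac{23}{105},\tfrac{13}{210},\tfrac{29}{105},\tfrac{101}{525},\tfrac{59}{300}\big).
\]
For $\diff y=(\mathrm e^{W_t}-1)\diff t$ and $H=y$, all eight terms of \eqref{eq:V} are nonzero, and their sum is $1/280$. After time is rescaled by $4$, this agrees with Yor's joint density \cite{Yor} and the factor $1-t/70$ in the small-time expansion of the Hartman--Watson function \cite{Pirjol}.
\end{remark}

\subsection{Properties of the Constrained Systems}
As for a destination constraint, the limit can be realized by an injected drift.

\begin{corollary}[Constrained SDE]\label{cor:sde}
Let Assumption~\ref{as:degree} hold with $\mathcal Z$ compact, and let $\mathcal D\supset\mathcal Z$ be bounded and open with closure in $\mathcal O$. Let $h(t,x)$ be the expectation of $J(X_T)^{r/2}\exp(-\int_t^TV(X_s)\diff s)$ for the projected system started from $X_t=x\in\mathcal Z$. Then $\Q$ is the law of
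\[
\diff X_t=\big[\bar f+\bar g\bar g^\top\nabla\ln h(t,\cdot)\big](X_t)\diff t+\bar g(X_t)\diff\widetilde W_t ,
\]
where $\widetilde W$ is a Brownian motion.
\end{corollary}

\begin{IEEEproof}
The projected system never leaves $\mathcal Z$, so $\mathcal D$ is admissible. The function $h$ is smooth and positive on $[0,T]\times\mathcal Z$, and the columns of $\bar g$ are tangent to $\mathcal Z$. The density process of $\Q$ with respect to $\Pb$ is $h(t,X_t)\exp(-\int_0^tV\diff s)/h(0,x_0)$. Girsanov's theorem gives the drift.
\end{IEEEproof}

The Jacobian factor cannot in general be omitted. Define
\[
\mathcal I=\frac1T\int_0^T\ln J(X_t)\diff t,\qquad \mathcal I_N=\frac1N\sum_{k=1}^N\ln J(X_{t_k}).
\]

\begin{theorem}[Collapse of Plain Conditioning]\label{thm:collapse}
Let Assumption~\ref{as:degree} hold, let $\mathcal D$ be admissible, and let $\mathcal I_*$ be the $\Q$-essential infimum of $\mathcal I$. For every $\tau>0$,
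\begin{equation}\label{eq:collapse}
\Q_N^\circ(\mathcal I_N\ge\mathcal I_*+\tau)=O\big(\mathrm e^{-\ell\tau N/2}\big).
\end{equation}
Every weak limit point of $\Q_N^\circ$ is concentrated on $\{\mathcal I\le\mathcal I_*\}$. It is therefore singular with respect to $\Q$ unless $\Q(\mathcal I=\mathcal I_*)>0$.
\end{theorem}

\begin{IEEEproof}
The density of $\Q_N^\circ$ with respect to $\Q_N$ is proportional to $\exp(-\ell N\mathcal I_N)$. Hence the left side of \eqref{eq:collapse} is at most
\[
\mathrm e^{-\ell\tau N/2}\big/\Q_N(\mathcal I_N<\mathcal I_*+\tau/2).
\]
We have $\mathcal I_N\to\mathcal I$ uniformly on compact sets of paths. By Theorem~\ref{thm:main}, the lower limit of the denominator is at least $\Q(\mathcal I<\mathcal I_*+\tau/4)>0$. This proves \eqref{eq:collapse}. The same uniform convergence gives the claim about limit points.
\end{IEEEproof}

\section{Equality-Constrained Linear Systems}\label{sec:linear}
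Consider the kinematic model with state $X=(q,q^{(1)},\dots,q^{(r-1)})$, position $q\in\R^d$ and $r\ge2$:
\begin{equation}\label{eq:kin}
\diff q^{(j)}=q^{(j+1)}\diff t\quad(0\le j<r-1),\qquad \diff q^{(r-1)}=\varsigma\diff W,\qquad\varsigma>0 .
\end{equation}
It is the NCV model for $r=2$ and the nearly constant acceleration model for $r=3$. Let $H=H(q)$, and suppose that the $d\times m$ matrix $\nabla H$ has rank $m$ on $\mathcal M=\{H=0\}$. Let $\mathcal O$ be the set of states where this rank is $m$. Then the relative degree is $r$, $\Gamma=\varsigma^2\nabla H^\top\nabla H$, and $\mathcal Z$ consists of the $(r-1)$-jets of curves in $\mathcal M$.

Let $P(q)$ be the orthogonal projection onto the tangent space of $\mathcal M$. The projected system replaces the last equation of \eqref{eq:kin} by
\[
\diff q^{(r-1)}=f^\perp\diff t+\varsigma P(q)\diff W,\qquad f^\perp\triangleq-\nabla H(\nabla H^\top\nabla H)^{-1}\alpha .
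\]
We call $f^\perp$ the \emph{constraint force}. For $r=2$ and $v=q^{(1)}$, it is the centripetal acceleration $\II(v,v)$, where $\II$ is the second fundamental form of $\mathcal M$.

Assumption~\ref{as:global} fails on a curved manifold, because $\alpha$ is unbounded. We nevertheless take $\mathcal D=\R^n$. The sampled states are jointly Gaussian, and we define $\mu_N$ on all paths by the coarea formula, as in \cite{Hu}, with Gaussian bridges between the waypoints. This agrees with \eqref{eq:muN} for localized $F$.

\begin{theorem}[Kinematic Models on a Manifold]\label{thm:kin}
In this setting, let $\mathcal M$ be compact and connected, $x_0\in\mathcal Z$ and $1\le\ell\le r$.

1) $\Q_N$ depends on $H$ only through $\mathcal M$. It converges weakly to the probability measure $\Q$ with
\begin{equation}\label{eq:force}
\frac{\diff\Q}{\diff\Pb}\propto\exp\left(-\frac1{2\varsigma^2}\int_0^T\|f^\perp(X_t)\|^2\diff t\right),
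\end{equation}
which does not depend on $\ell$.

2) For $r=2$, let $h(t,q,v)$ be the expectation of $\exp(-\frac1{2\varsigma^2}\int_t^T\|\II(v_s,v_s)\|^2\diff s)$ for the projected system started from $(q,v)$ at time $t$. Under $\Q$,
\begin{equation}\label{eq:ncv}
\diff q=v\diff t,\qquad \diff v=\big[\II(v,v)+\varsigma^2P(q)\nabla_v\ln h\big]\diff t+\varsigma P(q)\diff\widetilde W,\qquad t<T.
\end{equation}

3) Let $\mathcal M_*$ be the set of minimizers of $\det(\nabla H^\top\nabla H)$ on $\mathcal M$. Under $\Q_N^\circ$, the fraction of waypoints outside any fixed neighborhood of $\mathcal M_*$ tends to zero in probability. If $q_0\notin\mathcal M_*$, no subsequence of $\Q_N^\circ$ converges weakly.
\end{theorem}

\begin{IEEEproof}
1) For $1\le j<\ell$, the condition $\eta_{j+1}=0$ confines $q^{(j)}$ to an affine subspace parallel to the tangent space and determined by the lower derivatives. Each of the $\ell$ conditions contributes the coarea factor $\varsigma^m/J$. Thus $J^\ell\delta(Y)$ is $\varsigma^{m\ell}$ times the iterated Euclidean surface measure on $\mathcal M$ and on these subspaces. It depends on $H$ only through $\mathcal M$.

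We next bound the mass of $\mu_N$. Order the constrained variables $q^{(j)}_{t_k}$, $j<\ell$, first by $k$ and then by $j$. The coordinate axes in \eqref{eq:kin} are independent and have the same covariance. Given its predecessors, each variable is therefore Gaussian with covariance $\varsigma^2s_{kj}^2I$, where $s_{kj}$ is deterministic. Moreover,
\[
b_N=\prod_{k,j}(2\pi s_{kj}^2)^{-m/2},\qquad s_{k0}^2\le C/N .
\]
The inequality follows by using $q_{t_{k-1}}$ to predict $q_{t_k}$.

A Gaussian density with covariance $s^2I$ and any mean $y$ has integral at most $(2\pi s^2)^{-m/2}$ over an affine subspace of codimension $m$. Over $\mathcal M$, its integral is at most $(2\pi s^2)^{-m/2}(1+Cs^2)$. To see this, let $q^*$ be a point of $\mathcal M$ nearest to $y$, and let $z=P(q^*)(q-q^*)$. For $q\in\mathcal M$, we have $\|q-y\|\ge\|z\|$ and $\|q-y\|\ge\frac12\|q-q^*\|$. In a ball of fixed radius about $q^*$, $\mathcal M$ is a graph over $z$ with area element $1+O(\|z\|^2)$. The rest of $\mathcal M$ contributes an exponentially small amount.

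Integrating the variables in reverse order gives $\mu_N(1)\le(1+C/N)^N\le C$, and this bound holds for every mean of the Gaussian process. Let $\Xi$ be a centered linear functional of the path. Tilting by $\Xi$ changes only the mean, so
\[
\mu_N(\mathrm e^{\Xi})\le C\exp\big(\tfrac12\operatorname{Var}\Xi\big).
\]
Hence $\mu_N(\|X_t-X_s\|^4)\le C|t-s|^2$, and $(\mu_N)$ is tight. Every limit point is carried by paths with $q_t\in\mathcal M$ for all $t$, and these lie in $\Omega_{\mathcal O}$. By Theorem~\ref{thm:main}, every limit point equals $\mu$.

Each smooth curve in $\mathcal M$ with initial jet $x_0$ is a controlled trajectory of the projected system. By the support theorem \cite[Sec.~VI.8]{IW}, applied after localization, it lies in the support of $\Pb$. In particular $\mu\ne0$, and $\Q_N$ converges.

It remains to simplify \eqref{eq:limit}. Since $g_i\Gamma=0$, formula \eqref{eq:OM} applies. Differentiating $H(q)$ in time $r$ times shows that the gradient of $\alpha_a$ with respect to $q^{(r-1)}$ is $r\nabla^2H_a\,q^{(1)}$. Consequently,
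\[
E_a\alpha_a=r\tr\Big[(\nabla H^\top\nabla H)^{-1}\nabla H^\top\frac{\diff}{\diff t}\nabla H\Big]=r\frac{\diff}{\diff t}\ln J .
\]
The time integral of $\frac12E_a\alpha_a$ cancels the determinant factor in \eqref{eq:limit}. Finally, $\alpha^\top\Gamma^{-1}\alpha=\|f^\perp\|^2/\varsigma^2$, which gives \eqref{eq:force}.

2) The projected system does not explode, since $\bar L\|v\|^2=\varsigma^2(d-m)$ on $\mathcal Z$. The function $h$ is a positive bounded solution, in the sense of distributions, of the Feynman--Kac equation on the tangent bundle $\mathcal Z$. The noise fields span the velocity directions, and their brackets with the drift supply the position directions. Thus $h$ is smooth for $t<T$ by H\"ormander's theorem \cite{Hormander}, and the argument of Corollary~\ref{cor:sde} applies.

3) A smooth curve with the given initial jet can reach $\mathcal M_*$ in an arbitrarily short time and stay there. By the support property above, $\mathcal I_*=\min_{\mathcal M}\ln J$. The proof of Theorem~\ref{thm:collapse} applies because of part 1, and \eqref{eq:collapse} gives the first claim. A limit point would be carried by continuous paths in $\mathcal M$ that start from $q_0$ and satisfy $\mathcal I\le\mathcal I_*$. No such path exists if $q_0\notin\mathcal M_*$.
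\end{IEEEproof}

\section{Examples}\label{sec:examples}
\subsection{An Elliptical Road}
Take the planar NCV model with $H(q)=q_1^2/4+q_2^2-1$. On the ellipse, $\|\nabla H\|$ is smallest at $(\pm2,0)$. By Theorem~\ref{thm:kin}, plain conditioning places all but a vanishing fraction of the waypoints near these two points, whatever the initial speed. If $H$ is multiplied by a suitable positive function, the road is unchanged and the waypoints gather near any prescribed point of it. Normalized conditioning is unaffected by this change.

\subsection{Speed on a Curved Road}
On a closed planar road, let $\mathsf s$ be arc length, $\mathsf v$ the signed speed and $\kappa(\mathsf s)$ the curvature. The projected NCV model has $\diff\mathsf v=\varsigma\diff W$ and ignores the shape of the road. The limit \eqref{eq:ncv} has
\[
\diff\mathsf v=\varsigma^2\partial_{\mathsf v}\ln h\,\diff t+\varsigma\diff\widetilde W,\qquad
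\partial_th+\mathsf v\,\partial_{\mathsf s}h+\frac{\varsigma^2}2\partial_{\mathsf v}^2h=\frac{\kappa(\mathsf s)^2\mathsf v^4}{2\varsigma^2}h,\qquad h(T,\cdot)=1 .
\]
It penalizes high speed in bends. On a circle, measuring speed in units of $(\varsigma^2/\kappa)^{1/3}$ and time in units of $(\varsigma\kappa)^{-2/3}$ removes both parameters from the equations. Conditioning thus creates a speed scale proportional to the cube root of the radius.

\subsection{A Redundant Constraint That Changes the Limit}
Let $\diff z=\diff W_3$ and $\diff y=v\diff t$ with $y,v\in\R^2$, where
\[
\diff v_1=\mathrm e^{\sin z}\diff W_1,\qquad \diff v_2=\mathrm e^{-\sin z}\diff W_2 .
\]
Take $H=y$ and $y_0=v_0=0$. Assumptions~\ref{as:degree} and~\ref{as:global} hold with $r=2$ and $J=1$, so plain and normalized conditioning coincide. Formula \eqref{eq:V} gives $V=2c_1\cos^2z$.

For $\ell=2$, we have $c_1=19/105\approx0.181$. For $\ell=1$, the splines are spanned by hat functions whose inverse Gram matrix has entries $\sqrt3(\sqrt3-2)^{|i-j|}$. Summing the resulting geometric series gives $c_1=(37-8\sqrt3)/140\approx0.165$. The two limit laws therefore differ, although $y\equiv0$ already implies $v\equiv0$. This is a path-space instance of the Borel--Kolmogorov paradox. By \eqref{eq:OM}, the limit $\Q$ is independent of $\ell$ whenever $g_i\Gamma=0$ for all $i$.

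\section{Conclusion}
For constraints of uniform relative degree, conditioning at equally spaced waypoints defines a continuous-time equality-constrained system on every admissible region, provided each residual is measured in units of its own noise. The limit is the projected system reweighted as in \eqref{eq:limit}. Without this normalization, the conditional laws concentrate where the noise acting on the constraint is weakest, and they may fail to converge. For kinematic models on compact manifolds, the convergence is global and the weight is determined by the constraint force. Constraints whose components have different relative degrees, and unequally spaced waypoints, are not covered here.

\appendices
\section{Proof of Lemma~\ref{lem:spline}}\label{app:spline}
We use a standard fact about banded matrices \cite{Demko}. Let $B$ be a symmetric matrix, finite or infinite, of fixed bandwidth and with $cI\preceq B\preceq CI$. In the series $B^{-1}=C^{-1}\sum_j(I-B/C)^j$, the $j$th term is exponentially small and has bandwidth $O(j)$. Its $i$th row involves only entries of $B$ within distance $O(j)$ of $i$. This has two consequences.
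\begin{itemize}
\item[(i)] $|(B^{-1})_{ij}|\le C\theta^{|i-j|}$.
\item[(ii)] If two such matrices have the same indices and entries within distance $k$ of $i$, the $i$th rows of their inverses differ by $O(\theta^k)$.
\end{itemize}

The B-splines $B_i$ with integer knots of multiplicity $\ell$ span the splines and sum to one. Their supports have length at most $r$, and those that do not vanish on a given unit interval between knots are linearly independent there \cite{deBoor}. The space $\mathcal S_k$ is spanned by the nonzero restrictions to $[0,k]$ of the B-splines supported in $(-\infty,k]$. All the Gram matrices used here are therefore banded, with spectra in a fixed compact subset of $(0,\infty)$. A projection kernel has the form $\sum_{i,j}B_i(s)(B^{-1})_{ij}B_j(t)$, where $B$ is the Gram matrix. The bounds on $K$ and $K_k$ follow from (i) and (ii).

The identity $\sum_iB_i=1$ gives $\int K(s,t)\diff t=1$. There are $\ell$ B-splines per period, so $\int_0^1K(v,v)\diff v=\ell$. By symmetry, $K(s+1,t+1)=K(-s,-t)=K(s,t)$ almost everywhere. Hence $A(1-t)=-A(t)$ and $R(1-t)=1-R(t)$, which gives their means.

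For $1\le j\le k$, let $K_j'$ be the projection kernel onto the restrictions of all splines to $[0,2j]$. This space has dimension $r+(2j-1)\ell$ and is symmetric about $j$, so
\[
\int_0^jK_j'(v,v)\diff v=\ell j+\frac{r-\ell}2 .
\]
By (ii), $|K_k(v,v)-K_j'(v,v)|\le C\theta^{\min(k,2j)-v}$ for $v\le j$. Since $\vartheta_k(0)=\dim\mathcal S_k=\ell k$,
\[
\vartheta_k(j)=\ell(k-j)-\frac{r-\ell}2+O\big(\theta^{\min(j,k-j)}\big).
\]
For $j<s<j+1$, it follows that $A_k(s)$ equals $-\ell/2+\int_j^sK(v,v)\diff v=A(s)$, up to the stated error. On $(0,1)$ the claim is just boundedness.

\section{Proof of Lemma~\ref{lem:op}}\label{app:op}
1) Let $p_i(t)=t^{r-i}/(r-i)!$. For $s<j\le k$,
\[
\mathsf D_s\zeta_i(j)=p_i(j-s)\sigma(X_s)+\int_s^jp_i(j-v)\big(\mathsf D_s[\sigma(X_v)]\diff W_v+\epsilon\,\mathsf D_s[\alpha(X_v)]\diff v\big).
\]
The Malliavin derivatives of $X$ have uniformly bounded moments, because $g$ and the derivatives of $f$ and $g$ are bounded. For $0<\tau\le1$, multiply the $i$th line by $\tau^{-(r-i+1/2)}$ and restrict it to $s\in[j-\tau,j]$. Since $\Gamma\succeq cI$, the first terms have a Gram matrix bounded below by a fixed positive multiple of $I$. By the Burkholder--Davis--Gundy inequality, the $L^2(\diff s)$ norms of the second terms are $O(\tau^{1/2})$ in every $L^p$.

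Let $\Sigma_j$ be the Gram matrix of $\mathsf D\zeta'(j)$ over $[j-1,j]$. We have shown that its smallest eigenvalue is below $c\tau^{2r-1}$ with probability $O(\tau^p)$, for every $p$. The derivatives of $\zeta'(1),\dots,\zeta'(j-1)$ vanish on $[j-1,j]$. By Gram--Schmidt orthogonalization, the joint Malliavin determinant is at least $\prod_j\det\Sigma_j$. This proves uniform nondegeneracy.

For fixed $N$, apply \eqref{eq:ibp} with $\Theta$ containing the fourth power of an increment of $(X,\zeta)$. It shows that the mollified measures in \eqref{eq:muN} are tight as $\tau\downarrow0$. They converge on smooth cylindrical functionals, so they converge weakly. The joint density is continuous, so the $N$ mollifiers can also be removed one at a time, starting with the last. The Markov property and bounded convergence then give the composition formula.

2) Since $\delta(\zeta')=\delta(\zeta')\exp(-\|\zeta'\|^2)$, we can write \eqref{eq:T} as $\E[\Theta\delta(\zeta'(1))]$, where $\Theta$ is a function of $(X_1,\zeta(1))$ that is Schwartz in the whole vector $\zeta(1)$. This vector is a fixed injective linear function of $\Gamma(x)^{1/2}u$ plus a functional that does not depend on $u$. The functional and its derivatives in $(\epsilon,x)$ have uniformly bounded Sobolev norms. Hence the Sobolev norms of $\Theta$ and of its derivatives in $(\epsilon,x,u)$ decay faster than any power of $\|u\|$. The constants involve finitely many seminorms of $\Phi$. Differentiating and using \eqref{eq:ibp} proves the first claim.

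The same argument applies to $\T_\epsilon^r\phi$, with the vector $(\zeta'(1),\dots,\zeta'(r))$. Its linear part is injective because a polynomial of degree less than $r$ with $r$ zeros vanishes.

3) Let $\ell<r$, the other case being trivial. At $\epsilon=0$, the process $\Gamma(x)^{-1/2}\zeta$ is a standard integrated Brownian motion. Let $\mathsf F$ and $\Sigma\succ0$ be its one-step transition matrix and noise covariance. Up to a constant, the kernel of $(\lambda\T_0)^k$ is obtained by integrating $\exp(-\mathcal E_k/2)$ over $u_1,\dots,u_{k-1}$, where
\[
\mathcal E_k=\sum_{j=0}^{k-1}\big\|\Sigma^{-1/2}\big((0,u_{j+1})-\mathsf F(0,u_j)\big)\big\|^2 .
\]
The form $\mathcal E_r$ is positive definite, by the same fact about polynomials. Summing over windows of length $r$ gives $\mathcal E_k\ge c\sum_j\|u_j\|^2$ for $k\ge r$.

The matrix of $\mathcal E_k$ is block tridiagonal. Let $C_k$ consist of the four corner blocks of its inverse. By (i) and (ii) of Appendix~\ref{app:spline}, $C_k$ converges exponentially fast to a positive definite block-diagonal matrix. The kernel equals $a_k\mathsf k_k(u,u')$, where $a_k>0$ and
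\[
\mathsf k_k(u,u')=\exp\big(-\tfrac12(u,u')^\top C_k^{-1}(u,u')\big).
\]
The ratio $a_{k+1}/a_k$ is the integral of $\mathsf k_k(0,u')$ against the one-step density from $(0,u')$ to $0$. It therefore converges exponentially fast to a positive number, which we take as $\lambda$. Then $a_k\lambda^{-k}$ converges exponentially fast to a positive limit, and the claim follows.

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
\emph{Correctors:} Expand $\T_\epsilon=\T_0+\epsilon\T^{(1)}+\epsilon^2\T^{(2)}+O(\epsilon^3)$ on $\mathcal C$, and put $\Pi\Phi=\ee\,\nu(\Phi)$. Lemma~\ref{lem:op} gives $\T_0^k=\Pi+O(\theta^k)$, and hence $\T_0\Pi=\Pi\T_0=\Pi^2=\Pi$. The operator $\mathcal R=\sum_{k\ge0}(\T_0^k-\Pi)$ satisfies $(I-\T_0)\mathcal R=I-\Pi$.

System \eqref{eq:scaled} is invariant under $(\epsilon,W,\zeta)\mapsto(-\epsilon,-W,-\zeta)$. Thus $\T^{(1)}$ maps functions that are even in $u$ to odd ones, and
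\begin{equation}\label{eq:parity}
\Pi\T^{(1)}\Pi=0 .
\end{equation}
Define
\[
\Phi_1=\mathcal R\T^{(1)}(\ee\phi),\qquad \Phi_*=\T^{(2)}(\ee\phi)+\T^{(1)}\Phi_1,\qquad \G\phi=\nu(\Phi_*),\qquad \Phi_2=\mathcal R\Phi_* .
\]
Comparing powers of $\epsilon$ proves \eqref{eq:corr}.

To obtain the form of $\Phi_j$, note that $P\mapsto\ee^{-1}\T_0(\ee P)$ is a Gaussian Markov kernel whose mean is linear in $u$. It maps polynomials to polynomials without raising the degree. Hence $\T_0$ and $\mathcal R$ preserve the functions of the form $\ee$ times a polynomial.

Let $Z=\Gamma(x)^{-1/2}\zeta(1)$ at $\epsilon=0$. By the chain rule, $\T^{(j)}\Phi$ is a finite sum of terms
\[
\E\big[\Theta\,\partial^{\iota_1}\delta(Z')\,\partial_x^{\iota_2}\partial_u^{\iota_3}\Phi(x,Z'')\big],\qquad|\iota_2|\le j .
\]
Here $\Theta$ is a polynomial in $u$ and in multiple Wiener integrals, with $C_b^\infty$ coefficients. Its conditional expectation given $Z$ is a polynomial in $(u,Z)$ with such coefficients. Moving the derivatives of $\delta$ onto the Gaussian density produces only polynomial factors. Thus $\T^{(j)}$ also preserves this class of functions, and it takes at most $j$ derivatives in $x$.

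\emph{Proof of \eqref{eq:growth}:} Write $\T_\epsilon^k\phi=\T_\epsilon^{k-r}(\T_\epsilon^r\phi)$ and expand. The coefficient of $\epsilon^2$ is a sum of products with at most two factors $\T^{(1)}$ or one factor $\T^{(2)}$, separated by powers of $\T_0$. Replace each power $\T_0^j$ by $\Pi+(\T_0^j-\Pi)$. By \eqref{eq:parity} and exponential decay, the sum equals
\[
k\,\Pi\big(\T^{(2)}+\T^{(1)}\mathcal R\T^{(1)}\big)\Pi\,\T_0^r\phi+O(1)=k\,\nu(1)\,\ee\,\G\phi+O(1).
\]
Since $\T_0^k1(0)\to\nu(1)$, \eqref{eq:growth} follows.

\emph{Proof of \eqref{eq:stable}:} By \eqref{eq:ibp}, $\T_\epsilon1\le C$. By Lemma~\ref{lem:op}, there is $k_0\ge r$ such that, for small $\epsilon$,
\begin{equation}\label{eq:half}
\T_\epsilon^{k_0}1\le\nu(1)\ee+\tfrac12 .
\end{equation}
Let $1_\epsilon$ be the correction of $\phi=1$. Then $|1_\epsilon-\ee|\le\epsilon P\ee$ for a positive polynomial $P(u)$. Since $\epsilon P\le\frac12+4\epsilon^3P^3$, we get $|1_\epsilon-\ee|\le\frac12\ee+C\epsilon^3$. Put
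\[
\Lambda=1_\epsilon+C_0\epsilon^3\sum_{k=0}^{k_0-1}\T_\epsilon^k1 .
\]
For a large constant $C_0$, we have $\frac12\ee\le\Lambda\le C'(\ee+\epsilon^3)$. By \eqref{eq:corr} and \eqref{eq:half},
\[
\T_\epsilon\Lambda-\Lambda\le C\epsilon^2\ee+C\epsilon^3+C_0\epsilon^3\big(\nu(1)\ee-\tfrac12\big)\le C'\epsilon^2\Lambda .
\]
Positivity and $N\epsilon^2=T$ give $\T_\epsilon^k\ee\le C(\ee+\epsilon^3)$ for $k\le N$. Finally, \eqref{eq:half} yields
\[
\T_\epsilon^k1\le\nu(1)\T_\epsilon^{k-k_0}\ee+\tfrac12\T_\epsilon^{k-k_0}1 .
\]
Iterating this inequality proves \eqref{eq:stable}.

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
Multiplying $(\alpha,\sigma)$ by a constant invertible matrix leaves $J^\ell\delta(\zeta')$ unchanged. It therefore changes neither \eqref{eq:growth} nor the asserted formula. We fix $x$ and assume $\Gamma(x)=I$. Write $\phi=J^{-r/2}\varphi$. We must show that $\G\phi(x)=(\bar L-V)\varphi(x)$.

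\emph{Step 1 (Fourier representation):} Fix $k$ and start from $\zeta(0)=0$. The linear combinations of the entries of $\zeta'(1),\dots,\zeta'(k)$ are exactly the integrals $\int_0^k\psi^\top\diff\zeta_r$ with $\psi\in\mathcal S_k^m$. By Fourier inversion, $\T_\epsilon^k\phi(x,0)$ is a fixed multiple of $\int_{\mathcal S_k^m}w(0,x)\diff\psi$, where
\[
w(s,x')=\E\Big[\exp\Big(\mathrm i\int_s^k\psi^\top\diff\zeta_r\Big)\,\phi(X_k)\prod_{s<j\le k}J(X_j)^\ell\ \Big|\ X_s=x'\Big].
\]
By uniform nondegeneracy, $w(0,x)$ and its $\epsilon$-derivatives decay rapidly in $\psi$. Taylor coefficients may therefore be taken under the integral.

The function $w$ is smooth in $(\epsilon,x')$. Between consecutive integers, It\^o's formula gives
\[
\partial_sw+\big(\epsilon^2L+\mathrm i\epsilon\psi_a(D_a+\alpha_a)-\tfrac12\psi^\top\Gamma\psi\big)w=0 .
\]
At the integers, $w(j-,\cdot)=J^\ell w(j,\cdot)$. Define the following functions of the state:
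\[
U_s=\Big(\ell(k-\lfloor s\rfloor)-\frac r2\Big)\ln J-\frac12\int_s^k\psi^\top(\Gamma-I)\psi\diff v,\qquad \beta_a(s)=\alpha_a+D_aU_s .
\]
Note that $U_s(x)=0$. The substitution $w=\exp(U_s-\frac12\int_s^k\|\psi\|^2)\,\tilde w$ removes the jumps and gives
\[
\partial_s\tilde w+\epsilon^2\mathrm e^{-U_s}L(\mathrm e^{U_s}\tilde w)+\mathrm i\epsilon\psi_a(s)\big(D_a+\beta_a(s)\big)\tilde w=0,\qquad\tilde w(k,\cdot)=\varphi .
\]
Solving order by order, we obtain, with all functions evaluated at $x$,
\begin{equation}\label{eq:dyson}
[\epsilon^2]\,\tilde w(0,x)=\int_0^kL(\mathrm e^{U_s}\varphi)\diff s-\iint_{s<t}\psi_a(s)\psi_b(t)\big(D_a+\beta_a(s)\big)\big(D_b+\beta_b(t)\big)\varphi\,\diff s\diff t .
\end{equation}
After division by $\T_0^k1(0)$, the remaining weight $\exp(-\frac12\int_0^k\|\psi\|^2)\diff\psi$ becomes the centered Gaussian law with covariance $K_k(s,t)I$. Denote its expectation by $\mathsf E$. By \eqref{eq:growth}, $\G\phi(x)$ is the limit of $k^{-1}\mathsf E$ applied to \eqref{eq:dyson}.

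\emph{Step 2 (Wick ordering):} Let colons denote Wick products. Put
\[
\Psi(t)=\int_0^t\psi\diff v,\qquad R_k(s,t)=\int_0^tK_k(s,v)\diff v,\qquad R_k(t)=R_k(t,t),\qquad Q_k(s,t)=\int_0^s\!\!\int_0^tK_k .
\]
The covariances of $\psi(s)$ and of $\Psi(s)$ with $\Psi(t)$ are $R_k(s,t)I$ and $Q_k(s,t)I$, respectively. Up to a term that vanishes to third order at $x$,
\begin{equation}\label{eq:U}
U_s=A_k(s)\ln J-\frac14\vartheta_k(s)\|\Gamma-I\|^2-\frac12\int_s^k{:}\psi^\top(\Gamma-I)\psi{:}\,\diff v .
\end{equation}
Indeed, $2\ln J=\tr(\Gamma-I)-\frac12\|\Gamma-I\|^2+O(\|\Gamma-I\|^3)$.

Let $\xi=\int_0^k\psi_a(s)\beta_a(s)\diff s$. Using \eqref{eq:U}, exchanging the integrals and Wick ordering gives
\begin{equation}\label{eq:xi}
\xi=\int_0^k\psi^\top(\alpha+A_k\gamma-R_k\omega)\diff v-\frac12G_{abc}\int_0^k{:}\psi_a\psi_b\Psi_c{:}\,\diff v .
\end{equation}
The double integral in \eqref{eq:dyson} equals
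\begin{equation}\label{eq:split}
\iint_{s<t}\psi_a(s)\psi_b(t)\big[D_aD_b\varphi+\varphi\,D_a\beta_b(t)\big]\diff s\diff t+\xi\,\Psi_b(k)D_b\varphi+\tfrac12\xi^2\varphi .
\end{equation}
Below, Lemma~\ref{lem:spline} allows $K_k$, $A_k$ and $R_k$ to be replaced by $K$, $A$ and $R$ with error $o(k)$, once the unbounded factors $\vartheta_k$ and $Q_k$ have been eliminated.

\emph{Step 3 (Terms that differentiate $\varphi$):} The first integral in \eqref{eq:dyson} contributes $L\varphi$. Its cross term $\sum_i(g_iU_s)(g_i\varphi)$ has mean proportional to $A_k(s)$, which averages to zero. Next, $k^{-1}\iint_{s<t}K_k\to\frac12$, and \eqref{eq:xi} gives $k^{-1}\mathsf E[\xi\Psi_b(k)]\to\alpha_b-\frac12\omega_b$. These terms therefore converge to
\[
L\varphi-\tfrac12D_aD_a\varphi-\big(\alpha_b-\tfrac12\omega_b\big)D_b\varphi .
\]
At $x$ we have $D_b=E_b$ and $D_aD_a=E_aE_a+\omega_bE_b$. The expression is thus $\bar L\varphi$.

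\emph{Step 4 (Terms proportional to $\varphi$):} There are three contributions.

The first is $\int_0^k\mathsf E[LU_s+\frac12\sum_i(g_iU_s)^2]\diff s$. By \eqref{eq:U}, its integrand is
\[
A_kL\ln J+\frac12A_k^2\sum_i(g_i\ln J)^2-\frac14\sum_i\|g_i\Gamma\|^2\Big(\vartheta_k(s)-\iint_{v,v'>s}K_k(v,v')^2\diff v\diff v'\Big).
\]
Since $K_k(v,v)=\int K_k(v,v')^2\diff v'$, the last bracket equals $\iint_{v'<s<v}K_k^2$. After division by $k$, the first contribution converges to
\begin{equation}\label{eq:I}
\frac{c_2}2\sum_i(g_i\ln J)^2-\frac{c_1}4\sum_i\|g_i\Gamma\|^2 .
\end{equation}

The second is $-\iint_{s<t}\mathsf E[\psi_a(s)\psi_b(t)D_a\beta_b(t)]\diff s\diff t$. Use \eqref{eq:U} and the identity $\iint_{s<t<v}K_k(s,v)K_k(t,v)\diff s\diff t=\frac12R_k(v)^2$. With $\|G\|^2=G_{abc}G_{abc}$, this contribution equals
\begin{equation}\label{eq:II}
-D_a\alpha_a\int R_k-D_aD_a\ln J\int A_kR_k+\frac12\|G\|^2\int\vartheta_kR_k+\frac12D_aD_b\Gamma_{ab}\int R_k^2 .
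\end{equation}

The third is $-\frac12\mathsf E\xi^2$. The two terms in \eqref{eq:xi} are orthogonal. In the variance of the cubic term, two of the six pairings match $\Psi$ with $\Psi$, and four match each $\Psi$ with a $\psi$. The contribution is therefore
\begin{equation}\label{eq:III}
\begin{aligned}
&-\frac12\int\Big\|\int K_k(t,v)\big(\alpha+A_k(v)\gamma-R_k(v)\omega\big)\diff v\Big\|^2\diff t-\frac14\|G\|^2\iint K_k^2Q_k\\
&\qquad-\frac12G_{abc}G_{acb}\iint K_k(s,t)R_k(s,t)R_k(t,s)\diff s\diff t .
\end{aligned}
\end{equation}

It remains to combine the two multiples of $\|G\|^2$. Since $\int_0^vR_k(t)\diff t=\frac12Q_k(v,v)$,
\[
\int\vartheta_kR_k=\frac12\int K_k(v,v)Q_k(v,v)\diff v=\frac14\iint K_k(s,t)^2\big(Q_k(s,s)+Q_k(t,t)\big)\diff s\diff t .
\]
The total coefficient of $\|G\|^2$ is thus
\[
\frac18\iint K_k(s,t)^2\big(Q_k(s,s)+Q_k(t,t)-2Q_k(s,t)\big)\diff s\diff t=\frac{c_5}8\,k+o(k),
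\]
because the bracket equals $\int_s^t\!\int_s^tK_k$ and lies between $0$ and $|s-t|$. Dividing \eqref{eq:II} and \eqref{eq:III} by $k$, letting $k\to\infty$ and adding \eqref{eq:I} gives $-V(x)$, with $V$ as in \eqref{eq:V}. Together with Step~3, this proves the lemma.

\end{document}
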